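\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Solv}{\mathcal{S}}
\newcommand{\grph}{{\rm graph}\,}
\newcommand{\val}{{\rm val}}
\newcommand{\Der}{{\rm D}}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\Liplsc}{{\rm Liplsc}\,\Solv(\bar p,\bar x)}
\newcommand{\Lip}{{\rm Lip}\,\Solv(\bar p,\bar x)}
\newcommand{\Lipusc}{{\rm Lipusc}\,F(\cdot,\bar x)(\bar p)}

\begin{document}

\title[Lipschitz stability under H\"older slope conditions]{Lipschitz stability of parameterized set-valued inclusions under H\"older slope conditions}
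\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Uderzo gives the Lipschitz lower semicontinuity of the solution mapping to $F(p,x)\subseteq C$ when the slope of the excess function is bounded away from zero. If this is required only of the $q$-th power of the excess, with $q<1$, the usual argument gives H\"older stability of order $q$. We prove that, for regular data, Lipschitz stability persists, and we determine the threshold. For arbitrary families of uniformly $C^{1,1}$ constraints with a convex target, every $q>1/2$ yields the Aubin property. The exponent $q=1/2$ is insufficient in general, but it suffices for finitely many constraints with a polyhedral target and for convex semialgebraic systems. For general convex systems it loses a factor $\log^2$, and this loss is sharp. For strongly convex systems, local solvability alone is equivalent to the Aubin property.
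\end{abstract}

\maketitle

\section{Introduction}

Consider metric spaces $P$, $X$ and $Y$, a mapping $F:P\times X\rightrightarrows Y$ with nonempty values, and a closed set $C$ with $\varnothing\ne C\subsetneq Y$. This paper concerns the problems
$$
  \hbox{find $x\in X$ such that } F(p,x)\subseteq C, \leqno (\mathcal{SVI}_p)
$$
which express, for instance, that a constraint $f_\omega(p,x)\in C$ must hold in every scenario $\omega$. The solution set $\Solv(p)$ is the zero set of $\varphi_F(p,\cdot)$, where
$$
  \varphi_F(p,x)=\sup_{y\in F(p,x)}\dist{y}{C}
$$
is the excess function. A reference solution $\bar x\in\Solv(\bar p)$ is fixed throughout.

Our starting point is \cite[Theorem 3.1]{Uder20a}. It assumes that $X$ is complete, that $F(p,\cdot)$ is lower semicontinuous for $p$ near $\bar p$, that $F(\cdot,\bar x)$ is Lipschitz upper semicontinuous at $\bar p$, and that the partial strict outer slope $\sigma_1$ of $\varphi_F$ at $(\bar p,\bar x)$ is positive. It concludes that $\Solv$ is Lipschitz lower semicontinuous, with
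\begin{equation}\label{in:source}
  \Liplsc\le\frac{\Lipusc}{\sigma_1}.
\end{equation}
The Aubin property was derived from a slope condition of the same kind in \cite[Theorem 3.2]{Uder20b}, and the method has recently been applied to split feasibility problems \cite{Uder26}. Refined criteria for constraint systems and general implicit multifunctions appear in \cite{CuoKru21,GfrMor17,GfrOut16}. All these results assume or produce an error bound that is linear in the residual. They therefore leave out such simple degeneracies as two tangent discs.

For degenerate systems there is an extensive theory of H\"older error bounds, in which slope conditions are imposed on a power of the residual (see \cite{Krug16,Kumm09,LMNP18,NgTrTh16}). In the present setting one requires the strict outer slope $\sigma_q$ of $\varphi_F^q$ to be positive. The resulting bound gives $\dist{\bar x}{\Solv(p)}=O(d(p,\bar p)^q)$ for Lipschitz data. Likewise, the estimates obtained in \cite{GfrKla16} under second-order conditions involve the square root of the data perturbation.

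We show that this loss of exponent often does not occur. Let $\beta\in(1,2]$ measure the regularity of $F$, with $\beta=2$ corresponding to $C^{1,1}$ data, and let $C$ be convex. Then the hypothesis $\sigma_1>0$ can be weakened to $\sigma_q>0$ for any $q>1/\beta$. At the same time, the conclusion improves to the Aubin property, with equality of the two moduli. At the critical exponent $q=1/\beta$ the statement is false in general. It remains true, as far as the Aubin property is concerned, for finitely many scenarios and a polyhedral set $C$, with no convexity or rank assumption on the constraints. For constraints convex in $x$ it holds up to a logarithmic factor, which disappears for semialgebraic data. Some regularity is unavoidable: under the other hypotheses of \cite[Theorem 3.1]{Uder20a} alone, no exponent $q<1$ is admissible.

The closest precedents known to us concern a single smooth function. Its minimizers depend in a Lipschitz way on parameters under quadratic growth or the Polyak--\L ojasiewicz inequality (see \cite[Section 4.4]{BonSha00} and \cite{MSKH25}), and the square root of a nonnegative $C^2$ function is locally Lipschitz \cite{Glae63}. These facts do not cover $\varphi_F$, which is typically nonsmooth at infeasible points and may grow linearly in $p$. Our halving argument borrows from two sources: open mapping theorems for convex and paraconvex multifunctions \cite{Jour96,Robi76}, and the dyadic treatment of second differences in \cite{Zygm45}. The polyhedral case needs a different argument, which counts the affine pieces of a linearized residual.

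Section \ref{Sect:2} collects the basic tools. Section \ref{Sect:3} proves a criterion in metric spaces that contains \cite[Theorem 3.1]{Uder20a}. Section \ref{Sect:4} treats the exponents $q>1/\beta$, and Section \ref{Sect:5} the critical one. Section \ref{Sect:6} contains the counterexamples. An application to optimal values is given in Section \ref{Sect:7}, and final comments in Section \ref{Sect:8}.

We write $z=(p,x)$ and $\bar z=(\bar p,\bar x)$. Products carry the max distance. The closed ball is $\ball{x}{r}$, the closed unit ball of a normed space is $\B$, and $\ball{A}{r}=\{y:\dist{y}{A}\le r\}$. We use the conventions $\inf\varnothing=+\infty$ and $\ell/(+\infty)=0$, and abbreviate ``lower semicontinuous'' to l.s.c.

\section{Lipschitzian properties and slopes of order $q$}\label{Sect:2}

\begin{definition}[Lipschitzian properties]
(i) $\Solv$ is {\it Lipschitz l.s.c.} at $\bar z$ if, for some $\kappa,\rho>0$,
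$$
  \dist{\bar x}{\Solv(p)}\le\kappa d(p,\bar p),\quad\forall p\in\ball{\bar p}{\rho}.
$$
The infimum of such $\kappa$ is denoted by $\Liplsc$.

(ii) $\Solv$ has the {\it Aubin property} at $\bar z$ if, for some $\kappa,\rho>0$,
$$
  \dist{x}{\Solv(p')}\le\kappa d(p',p),\quad\forall (p,x)\in\grph\Solv\cap\ball{\bar z}{\rho},\ \forall p'\in\ball{p}{\rho}.
$$
The infimum of such $\kappa$ is denoted by $\Lip$.
\end{definition}

The Aubin property implies both Lipschitz lower semicontinuity and calmness, and $\Liplsc\le\Lip$. In terms of the nondecreasing function
$$
  u(r)=\sup_{p\in\ball{\bar p}{r}}\dist{\bar x}{\Solv(p)},
$$
one has $\Liplsc=\limsup_{r\to0^+}u(r)/r$. The number $\Lipusc$ in \eqref{in:source} is the infimum of all $\ell>0$ such that $F(p,\bar x)\subseteq\ball{F(\bar z)}{\ell d(p,\bar p)}$ for $p$ near $\bar p$.

We shall use the following basic assumptions, all implied by those of \cite[Theorem 3.1]{Uder20a}:
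\begin{itemize}
\item[(a1)] $X$ is complete;
\item[(a2)] $F(p,\cdot)$ is l.s.c. on $X$ for every $p$ near $\bar p$;
\item[(a3)] $\varphi_F(p,\bar x)\to0$ as $p\to\bar p$.
\end{itemize}
Under (a2), the function $\varphi_F(p,\cdot)$ is l.s.c. for $p$ near $\bar p$ \cite[Lemma 2.4]{Uder20a}.

The strong slope $|\nabla\psi|(x)$ of a function $\psi$ finite at $x$ equals $0$ if $x$ is a local minimizer. Otherwise it equals $\limsup_{y\to x}(\psi(x)-\psi(y))/d(x,y)$.

\begin{definition}[Strict outer slope of order $q$]
For $q\in(0,1]$, set
$$
  \sigma_q=\lim_{\epsilon\to0^+}\inf\left\{|\nabla\varphi_F^q(p,\cdot)|(x):\ (p,x)\in\ball{\bar z}{\epsilon},\ 0<\varphi_F(p,x)<\epsilon\right\}.
$$
\end{definition}

For an l.s.c. function $\psi\ge0$ one has $|\nabla\psi^q|=q\psi^{q-1}|\nabla\psi|$ wherever $0<\psi<+\infty$. Hence, under (a2), $\sigma_q>0$ implies $\sigma_{q'}=+\infty$ for all $q'<q$. The condition $\sigma_q>0$ thus becomes weaker as $q$ decreases.

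The next lemma is a standard consequence of Ekeland's principle; compare \cite{AzeCor04} and \cite[Lemma 2.3]{Uder20b}. We need it at positive levels as well as at level zero.

\begin{lemma}\label{lem:descent}
Assume {\rm (a1)} and {\rm (a2)}, and let $0<\sigma<\sigma_q$. There is $\eta>0$ with the following property. If $(p,x)\in\ball{\bar z}{\eta}$, $\varphi_F(p,x)\le\eta$ and $\lambda\ge0$, then some $y\in X$ satisfies
$$
  \varphi_F^q(p,y)\le\lambda\quad\hbox{and}\quad\sigma d(x,y)\le\max\{\varphi_F^q(p,x)-\lambda,0\}.
$$
In particular, at such points,
\begin{equation}\label{in:erbo}
  \dist{x}{\Solv(p)}\le\sigma^{-1}\varphi_F^q(p,x).
\end{equation}
If {\rm (a3)} also holds, then $u(r)\to0$ as $r\to0^+$.
\end{lemma}

\begin{proof}
Take $\epsilon>0$ such that the infimum in the definition of $\sigma_q$ exceeds $\sigma$ and (a2) holds on $\ball{\bar p}{\epsilon}$. Choose $\eta$ with $\eta+\eta^q/\sigma<\epsilon$.

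If $\varphi_F^q(p,x)\le\lambda$, take $y=x$. Otherwise apply Ekeland's principle to $\psi=\max\{\varphi_F^q(p,\cdot),\lambda\}$. It gives a point $y$ that minimizes $\psi+\sigma d(\cdot,y)$ and satisfies $\psi(y)+\sigma d(x,y)\le\psi(x)$. The distance estimate follows, and so do the relations $(p,y)\in\ball{\bar z}{\epsilon}$ and $\varphi_F(p,y)<\epsilon$. If $\varphi_F^q(p,y)>\lambda$, lower semicontinuity would give $\psi=\varphi_F^q(p,\cdot)$ near $y$. Then $|\nabla\varphi_F^q(p,\cdot)|(y)\le\sigma$, contrary to the choice of $\epsilon$.

The last two assertions follow by taking $\lambda=0$, and then $x=\bar x$.
\end{proof}

\section{A condition for Lipschitz lower semicontinuity in metric spaces}\label{Sect:3}

The estimate \eqref{in:source} comes from applying \eqref{in:erbo} at $x=\bar x$, which is too crude when $q<1$. The next result allows the starting point to be built from solutions available for perturbations twice as large.

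\begin{theorem}[Lipschitz lower semicontinuity of $\Solv$]\label{thm:metric}
Let $q\in(0,1]$. Assume that:

(i) conditions {\rm (a1)--(a3)} hold;

(ii) $\sigma_q>0$;

(iii) there are $\theta\in[0,1]$, $\ell,M\ge0$, $\gamma>1$ and $\delta>0$ with the following property: if $r,s\in(0,\delta)$ and $\Solv(p')\cap\ball{\bar x}{s}\ne\varnothing$ for all $p'\in\ball{\bar p}{2r}$, then for each $p\in\ball{\bar p}{r}$ there is $x\in\ball{\bar x}{\theta s/2}$ with
$$
  \varphi_F^q(p,x)\le(1-\theta)\ell r+M\max\{2r,s\}^\gamma.
$$

\noindent Then $\Solv$ is Lipschitz l.s.c. at $\bar z$. If $\theta<1$, then moreover $\Liplsc\le\ell/\sigma_q$.
\end{theorem}

\begin{proof}
Fix $\sigma\in(0,\sigma_q)$. By Lemma \ref{lem:descent}, $u(r)\to0$. For small $r$ and $s$ slightly larger than $u(2r)$, inequality \eqref{in:erbo} applies at the points provided by (iii). Letting $s\downarrow u(2r)$, we obtain
\begin{equation}\label{in:recur}
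  u(r)\le\frac{\theta}{2}u(2r)+(1-\theta)\frac{\ell r}{\sigma}+\frac{M}{\sigma}\max\{2r,u(2r)\}^\gamma.
\end{equation}
Put $w(r)=\max\{r,\ell r/\sigma,u(r)\}$ and $c=2M/\sigma$. Then \eqref{in:recur} gives
$$
  w(r)\le\tfrac12w(2r)\left(1+c\,w(2r)^{\gamma-1}\right).
$$
Choose $r_0$ so that this holds whenever $2r\le r_0$ and $c\,w(r_0)^{\gamma-1}\le1/2$. The numbers $w_j=w(2^{-j}r_0)$ then satisfy $w_j\le(3/4)^jw_0$. Using the recursion again, we get
$$
  2^jw_j\le w_0\prod_{i=0}^{\infty}\left(1+c\,w_i^{\gamma-1}\right)<+\infty,\quad\forall j\ge0.
$$
As $u$ is nondecreasing, $\kappa=\limsup_{r\to0^+}u(r)/r$ is finite. Dividing \eqref{in:recur} by $r$ now yields $\kappa\le\theta\kappa+(1-\theta)\ell/\sigma$. If $\theta<1$, this means $\kappa\le\ell/\sigma$, and we let $\sigma\uparrow\sigma_q$.
\end{proof}

\begin{remark}\label{rem:cases}
(i) Take $q=1$, $\theta=M=0$ and any $\ell>\Lipusc$. Hypothesis (iii) holds with $x=\bar x$, so we recover \cite[Theorem 3.1]{Uder20a}, including \eqref{in:source}.

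(ii) Let $P$ and $X$ be normed spaces, and let $q\beta>1$. Suppose that
$$
  \varphi_F\left(\tfrac12(z+\bar z)\right)=O(\|z-\bar z\|^\beta)\quad\hbox{as $z\to\bar z$ in }\grph\Solv.
$$
Then (iii) holds with $\theta=1$ and $\gamma=q\beta$. Indeed, pick $y\in\Solv(2p-\bar p)\cap\ball{\bar x}{s}$ and put $x=(\bar x+y)/2$.
\end{remark}

\section{Paraconcave inclusions in Banach spaces}\label{Sect:4}

From now on $P$ and $Y$ are normed spaces, $X$ is a Banach space, and $C$ is convex, with recession cone $C_\infty$. We fix $\beta\in(1,2]$. The next definition relaxes the concavity used in \cite[Section 5]{Uder20a}, in the way that Rolewicz's paraconvexity relaxes convexity (see \cite{Jour96}).

\begin{definition}[Paraconcave mapping]
$F$ is {\it $\beta$-paraconcave} near $\bar z$ if there are $M>0$ and a ball $U$ around $\bar z$ such that, for all $z_i=(p_i,x_i)\in U$, $i=0,1$,
\begin{equation}\label{in:para}
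  F\left(\tfrac12(z_0+z_1)\right)\subseteq\ball{\tfrac12F(z_0)+\tfrac12F(z_1)+C_\infty}{M\|z_0-z_1\|^\beta}.
\end{equation}
It is $\beta$-paraconcave {\it with parametric defect} if the radius in \eqref{in:para} can be replaced by $M\|p_0-p_1\|\,\|z_0-z_1\|^{\beta-1}$.
\end{definition}

\begin{example}[Robust constraints]\label{ex:robust}
Let $F(z)=\{f_\omega(z):\omega\in\Omega\}$, where $\Omega$ is any nonempty set.

(i) Suppose the derivatives $\Der f_\omega$ are $(\beta-1)$-H\"older on $U$, with a common constant. Taylor's formula at the midpoint shows that $F$ is $\beta$-paraconcave.

(ii) Suppose instead that the partial derivatives $\Der_pf_\omega$ are $(\beta-1)$-H\"older on $U$, with a common constant, and that
$$
  f_\omega\left(p,\tfrac12(x_0+x_1)\right)\in\tfrac12f_\omega(p,x_0)+\tfrac12f_\omega(p,x_1)+C_\infty.
$$
This covers constraints affine in $x$, and inequalities $f_\omega\le0$ convex in $x$. Then $F$ is $\beta$-paraconcave with parametric defect. To see this, put $\pi=(p_1-p_0)/2$, use the above inclusion at $p=p_0+\pi$, and observe that
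$$
  \sum_{i=0}^1\left[f_\omega(p,x_i)-f_\omega(z_i)\right]=\int_0^1\left[\Der_pf_\omega(p_0+t\pi,x_0)-\Der_pf_\omega(p+t\pi,x_1)\right]\pi\,dt.
$$
\end{example}

The following notation will serve in three proofs. Let $r_0>0$ and $0<\rho\le r_0/2$. Take $z=(p,x)\in\grph\Solv\cap\ball{\bar z}{\rho}$ and $p'$ with $0<\|p'-p\|\le\rho$. Let $n\ge1$ be the integer for which $t_0=2^n\|p'-p\|$ lies in $(r_0/2,r_0]$. For $0\le j\le n$, set
\begin{equation}\label{eq:dyadic}
  p_j=p+2^{n-j}(p'-p),\qquad t_j=\|p_j-p\|=2^{-j}t_0,\qquad a_j=\frac{\dist{x}{\Solv(p_j)}}{t_j}.
\end{equation}
Since $p_n=p'$, the Aubin property amounts to a bound on $a_n$ independent of $z$ and $p'$. The triangle inequality gives
\begin{equation}\label{in:start}
  t_0a_0\le\rho+u(t_0+\rho).
\end{equation}

\begin{lemma}\label{lem:halving}
Assume {\rm (a2)}, let $0<\sigma<\sigma_q$, and let $F$ be $\beta$-paraconcave near $\bar z$. Put $c=2M^q/\sigma$. There is $\eta'>0$ such that, whenever $\rho<\eta'$, $j<n$ and $t_j\max\{1,a_j\}<\eta'$,
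$$
  a_{j+1}\le a_j+c\,t_j^{q\beta-1}\max\{1,a_j\}^{q\nu}.
$$
Here $\nu=\beta$, and one can take $\nu=\beta-1$ if the defect is parametric.
\end{lemma}

\begin{proof}
With $\eta$ from Lemma \ref{lem:descent}, choose $\eta'$ so that $\ball{\bar z}{2\eta'}\subseteq U\cap\ball{\bar z}{\eta}$ and $M(\eta')^\beta\le\eta$. Take $y\in\Solv(p_j)$ with $\|y-x\|<\eta'$, and put $x'=(x+y)/2$. The point $(p_{j+1},x')$ is the midpoint of $z$ and $(p_j,y)$, both of which lie in $\grph\Solv$. Since $\frac12C+\frac12C+C_\infty=C$, paraconcavity gives
$$
  \varphi_F(p_{j+1},x')\le Mt_j^\beta\max\{1,\|y-x\|/t_j\}^\nu\le\eta.
$$
By \eqref{in:erbo}, $\dist{x}{\Solv(p_{j+1})}\le\frac12\|y-x\|+\sigma^{-1}\varphi_F^q(p_{j+1},x')$. Divide by $t_{j+1}=t_j/2$ and let $\|y-x\|\downarrow t_ja_j$.
\end{proof}

\begin{theorem}[Aubin property above the critical exponent]\label{thm:above}
Assume that:

(i) conditions {\rm (a2)} and {\rm (a3)} hold;

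(ii) $F$ is $\beta$-paraconcave near $\bar z$;

(iii) $\sigma_q>0$ for some $q\in(1/\beta,1]$.

\noindent Then $\Solv$ has the Aubin property at $\bar z$, and
$$
  \Lip=\Liplsc<+\infty.
$$
\end{theorem}

\begin{proof}
By (ii), Remark \ref{rem:cases}(ii) applies, so Theorem \ref{thm:metric} shows that $\Liplsc$ is finite. Fix $\kappa>\Liplsc$, $\epsilon\in(0,1)$ and $\sigma\in(0,\sigma_q)$, and put $\gamma=q\beta>1$. With $c$ and $\eta'$ from Lemma \ref{lem:halving}, choose $r_0$ so small that $u(r)\le\kappa r$ for $r\le2r_0$ and
$$
  (\kappa+2)r_0<\eta',\qquad c(\kappa+2)^\gamma\sum_{j=0}^\infty(2^{-j}r_0)^{\gamma-1}\le\epsilon.
$$
Use \eqref{eq:dyadic} with $\rho=\epsilon r_0/(2+2\kappa)$. By \eqref{in:start},
$$
  a_0\le\kappa+(1+\kappa)\rho/t_0\le\kappa+\epsilon.
$$
As long as $a_j\le\kappa+2\epsilon$, Lemma \ref{lem:halving} applies and gives $a_{j+1}\le a_j+c(\kappa+2)^\gamma t_j^{\gamma-1}$. These increments sum to at most $\epsilon$, so by induction $a_n\le\kappa+2\epsilon$. Hence $\Lip\le\kappa+2\epsilon$. It remains to let $\epsilon\downarrow0$ and $\kappa\downarrow\Liplsc$.
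\end{proof}

Even for $q=1$ this adds information: for paraconcave data, the right side of \eqref{in:source} also bounds the Aubin modulus.

\begin{remark}[Exact modulus]
In the setting of Example \ref{ex:robust}(i), the common modulus in Theorem \ref{thm:above} is determined by first-order data at $\bar z$. Put $G(z)=\{f_\omega(\bar z)+\Der f_\omega(\bar z)(z-\bar z):\omega\in\Omega\}$. The modulus is the infimum of all $\kappa>0$ such that
$$
  \inf_{x\in\ball{\bar x}{\kappa\|p-\bar p\|}}\varphi_G(p,x)=O(\|p-\bar p\|^\beta)\quad\hbox{as }p\to\bar p.
$$
Indeed, the Hausdorff distance between $F(z)$ and $G(z)$ is $O(\|z-\bar z\|^\beta)$, so $\varphi_G$ may be replaced by $\varphi_F$ in this relation. It therefore holds for every $\kappa>\Liplsc$. Conversely, if it holds, then \eqref{in:erbo} gives $\dist{\bar x}{\Solv(p)}\le\kappa\|p-\bar p\|+O(\|p-\bar p\|^{q\beta})$, and $q\beta>1$.
\end{remark}

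\begin{example}\label{ex:new}
Let $P=Y=\R$, $X=\R^2$, $C=(-\infty,0]$, $\bar z=0$ and $q\in[1/2,1)$. Put
$$
  F(p,x)=\left\{|x_1|^{1/q}+(x_2-p)-p^2,\ |x_1|^{1/q}-(x_2-p)-p^2\right\}.
$$
This mapping is $2$-paraconcave by Example \ref{ex:robust}(ii). At an infeasible point, the slope of $\varphi_F(p,\cdot)$ is at least $1$ if $x_2\ne p$. If $x_2=p$, it equals $q^{-1}|x_1|^{1/q-1}\ge q^{-1}\varphi_F^{1-q}(p,x)$. Thus $\sigma_1=0$ and $\sigma_q\ge1$.

No linear error bound holds, even for $p=0$. Since $\varphi_F(p,0)=|p|-p^2$ for small $p$, inequality \eqref{in:erbo} at $\bar x$ gives only the order $|p|^q$. The Aubin property follows from Theorem \ref{thm:above} if $q>1/2$, and from Theorem \ref{thm:poly} below if $q=1/2$.
\end{example}

\section{Conditions at the critical exponent}\label{Sect:5}

When $q\beta=1$, the increments in Lemma \ref{lem:halving} are no longer summable, and the outcome depends on the structure of the problem. We begin with a class that contains all finite systems of smooth equations and inequalities.

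\begin{theorem}[Finitely many scenarios]\label{thm:poly}
Assume that:

(i) $Y$ is finite-dimensional and $C$ is a convex polyhedron;

(ii) $F(z)=\{f_1(z),\dots,f_k(z)\}$, where each $f_i:P\times X\to Y$ is continuous and has a $(\beta-1)$-H\"older Fr\'echet derivative near $\bar z$;

(iii) $\sigma_{1/\beta}>0$.

\noindent Then $\Solv$ has the Aubin property at $\bar z$. In particular, it is Lipschitz l.s.c. there.
\end{theorem}

\begin{proof}
Put $q=1/\beta$, $E=Y^k$, $N=\dim E$, $Q=C^k$ and $f=(f_1,\dots,f_k)$. Then $\varphi_F(z)=\dist{f(z)}{Q}$, and (a1)--(a3) hold. There is $L>0$ such that, for $z,z'$ near $\bar z$,
\begin{equation}\label{in:taylor}
  \|\Der f(z)\|\le L,\qquad\|f(z')-f(z)-\Der f(z)(z'-z)\|\le L\|z'-z\|^\beta.
\end{equation}
Fix $\sigma\in(0,\sigma_q)$ and put $\Lambda=2N+1$. Because $\beta>1$, we can choose $H\ge\max\{2,\sigma\}$ so large that
\begin{equation}\label{in:H}
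  H^\beta+L\Lambda^\beta\le(H+\sigma/2)^\beta,\qquad(H-\sigma/2)^\beta+L\Lambda^\beta\le H^\beta-2.
\end{equation}
Fix also a polyhedral norm $|\cdot|$ on $E$ with $\|\cdot\|\le|\cdot|\le(1+H^{-\beta})\|\cdot\|$.

Let $h_0>0$ be small, as specified in Step 1. Take $z=(p,x)\in\grph\Solv\cap\ball{\bar z}{h_0}$ and a unit vector $e\in P$. We shall bound $\dist{x}{\Solv(p+he)}/h$ for $h\in(0,h_0]$, independently of $z$ and $e$. Write $A=\Der_xf(z)$ and $b=\Der_pf(z)e$.

\smallskip
{\it Step 1: a linearized residual with boundedly many affine pieces.}
Equip $A(X)$ with the quotient norm $w\mapsto\inf\{\|\xi\|:A\xi=w\}$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. Adding zero vectors if necessary, list it as $w_1,\dots,w_N$. Each $w_i$ lies in $2A(\B)$, so the polytope $V=\{\sum_is_iw_i:|s_i|\le1\}$ satisfies
\begin{equation}\label{in:V}
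  A(\B)\subseteq V\subseteq2N\,A(\B).
\end{equation}
For $h\in\R$ and $R\ge0$, define
$$
  m(h,R)=\min\left\{|f(z)+hb+v-y|:\ v\in RV,\ y\in Q\right\}.
$$
The epigraph of $m$ is the projection onto the variables $(h,R,t)$ of the set of all $(h,R,t,s,y)\in\R^3\times\R^N\times E$ such that
$$
  -R\le s_i\le R\quad(1\le i\le N),\qquad y\in Q,\qquad\Big|f(z)+hb+\sum_is_iw_i-y\Big|\le t.
$$
These conditions are linear inequalities, whose number does not depend on $z$ or $e$. Fourier--Motzkin elimination of the $2N$ variables $(s,y)$ leaves at most $J$ inequalities, where $J$ is also independent of $z$ and $e$. As $m$ is finite, it follows that
$$
  m(h,R)=\max_{i\in I}\,(c_i+d_ih-\alpha_iR)\quad\hbox{on }\R\times[0,+\infty),
$$
where $I$ has at most $J$ elements. Since $f(z)\in Q$, we have $c_i\le m(0,0)=0$.

The function $m$ is continuous, nonnegative, and nonincreasing in $R$. Hence, for each $h>0$, the equation
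$$
  m(h,R)=(HR)^\beta
$$
has a unique solution $R(h)\ge0$, which depends continuously on $h$. From $m(h,0)\le2Lh$ we get
\begin{equation}\label{in:Rsmall}
  R(h)\le(2Lh)^q/H.
\end{equation}
We call $i\in I$ {\it active at $h$} if it attains the maximum at $(h,R(h))$.

All points of $P\times X$ used below lie within $\max\{h,\Lambda R(h)\}$ of $z$. By \eqref{in:Rsmall} and the continuity of $f$, we can fix $h_0$, independently of $z$ and $e$, so that \eqref{in:taylor} and Lemma \ref{lem:descent} apply at all of them.

\smallskip
{\it Step 2: $R(h)$ controls the distance to solutions.}
Let $h\in(0,h_0]$ and $R=R(h)$. By \eqref{in:V}, there is $\xi\in X$ with $\|\xi\|\le2NR$ and $\dist{f(z)+hb+A\xi}{Q}\le(HR)^\beta$. Inequalities \eqref{in:taylor} and \eqref{in:H} give
\begin{equation}\label{in:approx}
  \varphi_F^q(p+he,x+\xi)\le(H+\sigma/2)\max\{h,R\}.
\end{equation}
Hence, by \eqref{in:erbo},
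\begin{equation}\label{in:distR}
  \dist{x}{\Solv(p+he)}\le(\Lambda+H/\sigma)\max\{h,R(h)\}.
\end{equation}

\smallskip
{\it Step 3: an active piece limits the growth of $R(h)/h$.}
Suppose that $R=R(h)\ge h$. Apply Lemma \ref{lem:descent} at $(p+he,x+\xi)$ with $\lambda=(H-\sigma/2)R$. In view of \eqref{in:approx}, it provides $\xi'$ with
$$
  \|\xi'-\xi\|\le R,\qquad\varphi_F(p+he,x+\xi')\le(H-\sigma/2)^\beta R^\beta.
$$
Then $\|\xi'\|\le\Lambda R$, so $A\xi'\in\Lambda RV$. By \eqref{in:taylor} and \eqref{in:H},
$$
  m(h,\Lambda R)\le(1+H^{-\beta})(H^\beta-2)R^\beta\le m(h,R)-R^\beta.
$$
Let $i$ be active at $h$. Then $m(h,\Lambda R)\ge m(h,R)-2N\alpha_iR$, so $2N\alpha_iR\ge R^\beta$. Thus $\alpha_i>0$ and, with $K=1+2NH^\beta$,
$$
  c_i+d_ih=\alpha_iR+(HR)^\beta\le K\alpha_iR.
$$
Suppose that the same index is active at some $h'\in(0,h)$. Using $c_i\le0$, we find
$$
  \alpha_iR(h')\le c_i+d_ih'\le\frac{h'}{h}(c_i+d_ih)\le K\alpha_i\frac{h'}{h}R(h).
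$$
Therefore
\begin{equation}\label{in:same}
  \frac{R(h')}{h'}\le K\frac{R(h)}{h}.
\end{equation}

\smallskip
{\it Step 4: counting the pieces.}
Put $\kappa_0=\max\{1,(2Lh_0)^q/(Hh_0)\}$, so that $R(h_0)/h_0\le\kappa_0$. Suppose that $R(h)/h>(2K)^J\kappa_0$ for some $h\in(0,h_0)$. By continuity there are numbers $h_0\ge\tau_0>\tau_1>\dots>\tau_J>h$ with
$$
  R(\tau_j)/\tau_j=(2K)^j\kappa_0\ge1,\quad j=0,\dots,J.
$$
Two of these $J+1$ numbers share an active index, which contradicts \eqref{in:same}. Hence $R(h)\le(2K)^J\kappa_0h$ on $(0,h_0]$. Together with \eqref{in:distR}, this gives
$$
  \Lip\le(\Lambda+H/\sigma)(2K)^J\kappa_0.\qedhere
$$
\end{proof}

For infinitely many scenarios, convexity in $x$ can partly replace finiteness.

\begin{theorem}[Parametric defect]\label{thm:log}
Assume that:

(i) conditions {\rm (a2)} and {\rm (a3)} hold;

(ii) $F$ is $\beta$-paraconcave near $\bar z$ with parametric defect;

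(iii) $\sigma_{1/\beta}>0$.

\noindent Then there are $\kappa>0$ and $\rho\in(0,1/2]$ such that
\begin{equation}\label{in:log}
  \dist{x}{\Solv(p')}\le\kappa\|p'-p\|\left(\log\frac1{\|p'-p\|}\right)^\beta
\end{equation}
whenever $(p,x)\in\grph\Solv\cap\ball{\bar z}{\rho}$ and $0<\|p'-p\|\le\rho$. If, in addition, $P$ and $X$ are finite-dimensional and $\grph\Solv$ is semialgebraic, then $\Solv$ has the Aubin property at $\bar z$.
\end{theorem}

\begin{proof}
Put $q=1/\beta$, fix $\sigma\in(0,\sigma_q)$, and take $c$ and $\eta'$ from Lemma \ref{lem:halving}. Since $u(r)\to0$, there is $r_0\in(0,1]$ with
$$
  2(r_0+u(2r_0))+3c^\beta r_0<\eta'.
$$
Use \eqref{eq:dyadic} with $\rho=r_0/2$, and put $b_j=\max\{1,a_j\}^{q}$. By \eqref{in:start}, $t_0b_0^\beta\le r_0+u(2r_0)$. In particular, $b_0$ is bounded independently of $z$ and $p'$.

We claim that $b_j\le b_0+cj$. Assume this for some $j<n$. Since $j^\beta2^{-j}\le9/8$, we have
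$$
  t_jb_j^\beta\le2^{1-j}t_0(b_0^\beta+c^\beta j^\beta)\le2t_0b_0^\beta+3c^\beta r_0<\eta'.
$$
Lemma \ref{lem:halving} therefore applies with $\nu=\beta-1$ and gives
$$
  b_{j+1}^\beta\le b_j^\beta+c\,b_j^{\beta-1}\le(b_j+c)^\beta.
$$
This proves the claim. Now \eqref{in:log} follows from $a_n\le(b_0+cn)^\beta$ and $1\le n\le\log_2(1/\|p'-p\|)$.

For the last assertion, we may pass to Euclidean norms in \eqref{in:log}, after changing $\kappa$ and $\rho$. The function
$$
  v(t)=\sup\left\{\dist{x}{\Solv(p')}:\ (p,x)\in\grph\Solv\cap\ball{\bar z}{\rho},\ \|p'-p\|=t\right\}
$$
is then finite and semialgebraic on $(0,\rho)$. A nonnegative semialgebraic function either vanishes for all small $t>0$, or is asymptotic to $c't^s$ as $t\to0^+$, for some $c'>0$ and some rational $s$ (see \cite{DriMil96}). In the second case \eqref{in:log} forces $s\ge1$. Thus $v(t)=O(t)$, which is the Aubin property.
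\end{proof}

By the Tarski--Seidenberg theorem, $\grph\Solv$ is semialgebraic whenever $\grph F$ and $C$ are. Thus $\sigma_{1/2}>0$ implies the Aubin property for robust second-order cone and semidefinite constraints that are affine in $x$ and polynomial in $(p,\omega)$, with a compact semialgebraic scenario set.

Under a strong form of concavity, no slope hypothesis is needed.

\begin{theorem}[Strongly concave inclusions]\label{thm:strong}
Assume that:

(i) condition {\rm (a3)} holds;

(ii) there are $\mu,M,\delta>0$ such that, for all $z_0,z_1\in\ball{\bar p}{\delta}\times X$ and $t\in(0,1)$, the point $z_t=(1-t)z_0+tz_1$ satisfies
\begin{multline*}
  \ball{F(z_t)}{\mu t(1-t)\|x_0-x_1\|^2}\\
  \subseteq\ball{(1-t)F(z_0)+tF(z_1)+C_\infty}{Mt(1-t)\|p_0-p_1\|^2}.
\end{multline*}

\noindent Then the following assertions are equivalent:

(a) $\Solv(p)\ne\varnothing$ for all $p$ near $\bar p$;

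(b) $\Solv$ is Lipschitz l.s.c. at $\bar z$;

(c) $\Solv$ has the Aubin property at $\bar z$.
\end{theorem}

\begin{proof}
Only (a)$\Rightarrow$(c) needs proof. Reduce $\delta$ so that $\Solv(p)\ne\varnothing$ on $\ball{\bar p}{\delta}$. Let $\Gamma$ be the set of unit functionals in $Y^*$ that are bounded above on $C$, and put
$$
  g(z)=\sup_{y^*\in\Gamma}\Big[\sup_{y\in F(z)}\langle y^*,y\rangle-\sup_{y\in C}\langle y^*,y\rangle\Big].
$$
By separation, $\varphi_F=\max\{g,0\}$. Every $y^*\in\Gamma$ is nonpositive on $C_\infty$. Taking its supremum over both sides of the inclusion in (ii), we obtain
\begin{equation}\label{in:g}
  g(z_t)\le(1-t)g(z_0)+tg(z_1)+t(1-t)\left(M\|p_0-p_1\|^2-\mu\|x_0-x_1\|^2\right).
\end{equation}

We first show that
\begin{equation}\label{in:sqrt}
  \dist{x}{\Solv(p)}\le\sqrt{\varphi_F(p,x)/\mu},\quad\forall(p,x)\in\ball{\bar p}{\delta}\times X.
\end{equation}
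Denote the right side by $s$; we may suppose $0<s<+\infty$. Take $y\in\Solv(p)$. If $\|y-x\|\le s$, we are done. Otherwise put $t=s^2/\|y-x\|^2$. By \eqref{in:g}, the point $x+t(y-x)$ lies in $\Solv(p)$, and its distance from $x$ is less than $s$.

By \eqref{in:sqrt} and (a3), there is $r_0\in(0,\delta/2]$ with $u(2r_0)<+\infty$. Use \eqref{eq:dyadic} with $\rho=r_0/2$, and put $\kappa=\sqrt{M/\mu}$. For $y\in\Solv(p_j)$, inequality \eqref{in:g} gives
$$
  g\left(p_{j+1},\tfrac12(x+y)\right)\le\tfrac{\mu}{4}\left(\kappa^2t_j^2-\|y-x\|^2\right).
$$
Apply \eqref{in:sqrt} at this midpoint and let $\|y-x\|\downarrow t_ja_j$. The result is
$$
  a_{j+1}\le a_j+\sqrt{\max\{\kappa^2-a_j^2,0\}}\le\max\{a_j,\sqrt2\,\kappa\}.
$$
Hence $a_n\le\max\{a_0,\sqrt2\,\kappa\}$, and \eqref{in:start} bounds $a_0$ independently of $z$ and $p'$.
\end{proof}

Hypothesis (ii) holds for any family of $C^2$ inequalities $f_\omega(p,x)\le0$ that are uniformly strongly convex in $x$ and have uniformly bounded derivatives $\Der^2_{pp}f_\omega$ and $\Der^2_{px}f_\omega$. Indeed, Young's inequality absorbs the mixed term of the second derivative. No Slater point is required.

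\section{Sharpness of the conditions}\label{Sect:6}

In this section $P=X=Y=\R$, $C=(-\infty,0]$, $\bar z=0$ and
$$
  F(p,x)=\{g(r,p,x):r\in\Omega\},
$$
where $\Omega$ is a compact interval and $g$, $g_x$ are continuous. Expressions containing logarithms are extended to $r=0$ by continuity. Conditions (a1)--(a3) hold, and in each case paraconcavity follows from Example \ref{ex:robust}.

We call $r$ {\it active} at $(p,x)$ if $g(r,p,x)=\varphi_F(p,x)>0$. Suppose that, at each infeasible point near the origin, the values of $g_x$ at the active $r$ have a common sign and satisfy $|g_x|\ge c\,g^{1-q}$, with $c>0$ fixed. Then Danskin's formula for the directional derivative of a maximum gives $\sigma_q\ge qc>0$. Below, $(p,x)$ is always close to the origin, and $c$ denotes positive constants.

\begin{example}[The threshold $1/\beta$]\label{ex:thr}
Let $\Omega=[0,1]$ and
$$
  g=r^{\beta-1}\left(p\log(1/r)-x\right)-r^\beta-|p|^\beta.
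$$
Then $F$ is locally Lipschitz and $\beta$-paraconcave with parametric defect. The endpoints of $\Omega$ are not active, so an active $r$ satisfies $g_r=0$. Substituting this equation and using Young's inequality, we get
$$
  g=\frac{r^{\beta-1}p+r^\beta}{\beta-1}-|p|^\beta\le c\,r^\beta.
$$
As $g_x=-r^{\beta-1}$, it follows that $\sigma_{1/\beta}>0$. However, for small $p>0$, the scenario $r=p$ shows that every $x\in\Solv(p)$ satisfies $x\ge p\log(1/p)-2p$. So $\Solv$ is not Lipschitz l.s.c. at the origin.

The range of exponents in Theorem \ref{thm:above} is therefore optimal for every $\beta$. Taking $\beta$ close to $1$ also shows that, in \cite[Theorem 3.1]{Uder20a}, $\sigma_1$ cannot be replaced by any $\sigma_q$ with $q<1$ without a further assumption.
\end{example}

\begin{example}[The factor $\log^2$]
Let $\Omega=[-e^{-20},e^{-20}]$, write $l=\log(1/|r|)\ge20$, and put
$$
  g=r(pl^2-x)-r^2-10px.
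$$
Each constraint is quadratic in $(p,x)$ and affine in $x$, and $F$ is $2$-paraconcave with parametric defect.

The endpoints of $\Omega$ are not active. Neither is $r=0$, because for $(p,x)\ne0$ the quantity $r(pl^2-x-r)$ is positive for suitable small $r$. Thus an active $r$ satisfies
\begin{equation}\label{eq:stat}
  x=(l^2-2l)p-2r.
\end{equation}
Consequently,
$$
  0<g=r^2+(2l+20)pr-10(l^2-2l)p^2\le r^2+3l|p||r|-9l^2p^2\le\tfrac54r^2.
$$
These inequalities force $l|p|<|r|$. Hence $g_x=-r-10p$ has the sign of $-r$, and $|g_x|\ge|r|/2$.

Suppose that two active values had opposite signs, with moduli $s\le s'$. Subtracting their equations \eqref{eq:stat} would give
$$
  2(s+s')\le2|p|\log(1/s)\log(s'/s)\le2s\log(s'/s)\le2s',
$$
which is impossible. Therefore $\sigma_{1/2}>0$.

For small $p>0$, the scenario $r=p$ yields
$$
  \dist{0}{\Solv(p)}\ge\tfrac1{11}\,p\left(\log^2(1/p)-1\right).
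$$
So the order in \eqref{in:log} cannot be improved for $\beta=2$.
\end{example}

\begin{example}[Polynomial data without convexity in $x$]
Let $n\ge2$ be an integer, $\Omega=[0,1]$ and
$$
  g=rp-r^nx-r^{2n}-x^2/12.
$$
Write $s=r^n$. An active $r$ is interior, so $rp=nsx+2ns^2$ and
$$
  0<g=(n-1)sx+(2n-1)s^2-x^2/12\le c\,s^2.
$$
In particular $x>-3s$, and hence $-g_x=s+x/6\ge s/2$. Thus $\sigma_{1/2}>0$.

If $p=4r^{2n-1}>0$, then $g=3s^2-sx-x^2/12>0$ for $|x|\le s$. It follows that
$$
  \dist{0}{\Solv(p)}\ge(p/4)^{n/(2n-1)}\quad\hbox{for small }p>0.
$$
So finiteness cannot be dropped from Theorem \ref{thm:poly}, nor the parametric defect from Theorem \ref{thm:log}, even for polynomial data. As $n$ is arbitrary, no H\"older order above $1/2$ is valid for the whole class.
\end{example}

\begin{example}[Exponents below $1/2$]
Let $q\in(0,1/2)$ be rational.

(i) Take the single constraint $g=p^2-xw^{1-q}$, where $w=p^2+|x|^{1/q}$. It is $C^2$ away from the origin, and $g(tp,t^{2q}x)=t^2g(p,x)$ for $t>0$. Under this scaling its first derivatives have positive degrees, and its second derivatives have degrees $0$, $1-2q$ and $2-4q$. Hence $g$ is $C^{1,1}$ near the origin.

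Since $g\le2w$ and $-g_x\ge w^{1-q}$, we have $\sigma_q>0$. Yet $g>0$ whenever $p\ne0$ and $|x|\le|p|^{2q}/4$, so $\Solv$ is not Lipschitz l.s.c. at the origin.

(ii) Let $\Omega=[0,1]$, $\alpha=2-2q$ and $g=3rp-r^\alpha x-r^2-p^2$. These data are semialgebraic and affine in $x$. An active $r$ is interior, and $g_r=0$ gives
$$
  g=3(1-1/\alpha)rp+(2/\alpha-1)r^2-p^2\le c\,r^2.
$$
As $g_x=-r^{2(1-q)}$, we have $\sigma_q>0$. For small $p>0$, the scenario $r=p$ gives $\dist{0}{\Solv(p)}\ge p^{2q}$.

Thus, for $\beta=2$, the exponent $1/2$ is optimal in both Theorem \ref{thm:poly} and Theorem \ref{thm:log}.
\end{example}

\section{A consequence for parametric optimization}\label{Sect:7}

Given $\vartheta:P\times X\to\R$, put $\val(p)=\inf_{x\in\Solv(p)}\vartheta(p,x)$. The reasoning of \cite[Section 4]{Uder20a} now extends to constraints that admit no linear error bound.

\begin{proposition}[Calmness of the optimal value]
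Assume that:

(i) the hypotheses of one of Theorems \ref{thm:above}, \ref{thm:poly}, \ref{thm:log} (semialgebraic case) or \ref{thm:strong} (together with its assertion (a)) hold;

(ii) $\vartheta$ is Lipschitz with constant $\ell$ near $\bar z$, and $\vartheta(\bar z)=\val(\bar p)$.

\noindent Let $\kappa>\max\{1,\Lip\}$. Then $\val(p)\le\val(\bar p)+\ell\kappa\|p-\bar p\|$ for $p$ near $\bar p$.

Suppose in addition that, for every neighbourhood $W$ of $\bar x$, one has $\val(p)=\inf_{x\in\Solv(p)\cap W}\vartheta(p,x)$ for $p$ near $\bar p$. Then $|\val(p)-\val(\bar p)|\le\ell\kappa\|p-\bar p\|$ for $p$ near $\bar p$.
\end{proposition}

\begin{proof}
By (i), $\Solv$ has the Aubin property at $\bar z$. For $p$ near $\bar p$ there is $x\in\Solv(p)$ with $\|x-\bar x\|\le\kappa\|p-\bar p\|$, and this gives the upper estimate.

If $W$ is small and $p$ is near $\bar p$, each $x\in\Solv(p)\cap W$ lies within $\kappa\|p-\bar p\|$ of some $y\in\Solv(\bar p)$. Then
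$$
  \vartheta(p,x)\ge\vartheta(\bar p,y)-\ell\kappa\|p-\bar p\|\ge\val(\bar p)-\ell\kappa\|p-\bar p\|.
$$
Taking the infimum over $x$ gives the lower estimate.
\end{proof}

\section{Conclusions}\label{Sect:8}

Lipschitz stability of a set-valued inclusion does not require the slope of the excess to stay away from zero. For data of regularity $\beta$, it suffices to impose this on a power $q>1/\beta$ of the excess, and this range is exact. For $C^{1,1}$ data at $q=1/2$, three different behaviours occur. Finite polyhedral systems and convex semialgebraic systems have the Aubin property. General convex systems may lose a factor $\log^2$, and no more. Infinite nonconvex systems may be only H\"older stable, with an order arbitrarily close to $1/2$.

The slope conditions remain sufficient rather than necessary: in \cite[Example 3.2]{Uder20a}, all the constants $\sigma_q$ vanish although $\Solv$ is Lipschitz continuous. The bound in the proof of Theorem \ref{thm:poly} grows very quickly with the number of scenarios, and we have not determined its optimal growth.

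\begin{thebibliography}{99}

\bibitem{AzeCor04} {\sc Az\'e, D.} and {\sc Corvellec, J.-N.}, \textit{Characterizations of error bounds for lower semicontinuous functions on metric spaces}, ESAIM Control Optim. Calc. Var. \textbf{10} (2004), 409--425.

\bibitem{BonSha00} {\sc Bonnans, J.F.} and {\sc Shapiro, A.}, \textit{Perturbation analysis of optimization problems}, Springer, New York, 2000.

\bibitem{CuoKru21} {\sc Cuong, N.D.} and {\sc Kruger, A.Y.}, \textit{Uniform regularity of set-valued mappings and stability of implicit multifunctions}, arXiv:2001.07609.

\bibitem{DriMil96} {\sc van den Dries, L.} and {\sc Miller, C.}, \textit{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996), 497--540.

\bibitem{GfrKla16} {\sc Gfrerer, H.} and {\sc Klatte, D.}, \textit{Lipschitz and H\"older stability of optimization problems and generalized equations}, arXiv:1611.08227.

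\bibitem{GfrMor17} {\sc Gfrerer, H.} and {\sc Mordukhovich, B.S.}, \textit{Robinson stability of parametric constraint systems via variational analysis}, arXiv:1609.02238.

\bibitem{GfrOut16} {\sc Gfrerer, H.} and {\sc Outrata, J.V.}, \textit{On Lipschitzian properties of implicit multifunctions}, arXiv:1611.08260.

\bibitem{Glae63} {\sc Glaeser, G.}, \textit{Racine carr\'ee d'une fonction diff\'erentiable}, Ann. Inst. Fourier \textbf{13} (1963), 203--210.

\bibitem{Jour96} {\sc Jourani, A.}, \textit{Open mapping theorem and inversion theorem for $\gamma$-paraconvex multivalued mappings and applications}, Studia Math. \textbf{117} (1996), 123--136.

\bibitem{Krug16} {\sc Kruger, A.Y.}, \textit{Nonlinear metric subregularity}, arXiv:1502.06159.

\bibitem{Kumm09} {\sc Kummer, B.}, \textit{Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle}, J. Math. Anal. Appl. \textbf{358} (2009), 327--344.

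\bibitem{LMNP18} {\sc Li, G.}, {\sc Mordukhovich, B.S.}, {\sc Nghia, T.T.A.} and {\sc Pham, T.S.}, \textit{Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates}, arXiv:1509.03742.

\bibitem{MSKH25} {\sc Masiha, S.}, {\sc Shen, Z.}, {\sc Kiyavash, N.} and {\sc He, N.}, \textit{Superquantile-Gibbs relaxation for minima-selection in bilevel optimization}, arXiv:2505.05991.

\bibitem{NgTrTh16} {\sc Ngai, H.V.}, {\sc Tron, N.H.} and {\sc Th\'era, M.}, \textit{Directional H\"older metric regularity}, arXiv:1508.01930.

\bibitem{Robi76} {\sc Robinson, S.M.}, \textit{Regularity and stability for convex multivalued functions}, Math. Oper. Res. \textbf{1} (1976), 130--143.

\bibitem{Uder20a} {\sc Uderzo, A.}, \textit{On the quantitative solution stability of parameterized set-valued inclusions}, arXiv:2003.03153.

\bibitem{Uder20b} {\sc Uderzo, A.}, \textit{On differential properties of multifunctions defined implicitly by set-valued inclusions}, arXiv:2006.12142.

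\bibitem{Uder26} {\sc Uderzo, A.}, \textit{On Lipschitzian properties of multifunctions defined implicitly by ``split'' feasibility problems}, arXiv:2603.29703.

\bibitem{Zygm45} {\sc Zygmund, A.}, \textit{Smooth functions}, Duke Math. J. \textbf{12} (1945), 47--76.

\end{thebibliography}

\end{document}
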